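# The Price of Label Imbalance in Self-training Linear Classifiers: An Exact Exponent for the Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-training (ST) with soft pseudo-labels can find the direction that separates two Gaussian clusters. Yet in Takahashi's replica analysis its error levels off above that of supervised learning even at a class ratio of 49.5 to 50.5. We ask how large this floor must be as a function of the imbalance $\delta$. We allow any number of rounds and any schedule of ridge penalties, pseudo-label temperatures and sigmoidal links. We prove that the floor is positive for every $\delta>0$, and that it equals $\delta^{2\min(\kappa,1)+o(1)}$ as $\delta\to0$. Here $\kappa$ is an explicit function of the noise variance $\Delta$ and the batch size. For $\kappa>1$ we also find the leading constant. This phase occurs above a critical batch size, which exists exactly when the mixture is bimodal. Plain logistic ST has the worse exponent $2/(1+\Delta)$. The optimum is attained by making the initial classifier very overconfident and never sharpening it again.

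**Keywords:** Self-training, Pseudo-labels, Label imbalance, Gaussian mixtures, Phase transition

## 1 Introduction

Self-training (ST) labels a batch of unlabeled points with the current classifier, fits a new classifier to these pseudo-labels, and repeats. Takahashi (2022) analyzed this loop for linear classifiers on a high-dimensional mixture of two Gaussians, with a fresh batch in each round. That analysis predicts that many small updates with soft labels turn the weight vector toward the optimal direction at any class ratio.

The same updates shrink the weights but not the bias, so with unequal classes the decision threshold drifts. In the numerical solutions of that paper, tuned ST stalls above the supervised error even when the minority class has frequency 0.495. Most of the gap disappears when two heuristics are combined: annealing the pseudo-labels toward hard labels, and freezing the bias.

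Why does so slight an imbalance matter, and could a better schedule remove its effect? We determine the smallest excess error that ST can reach with unlimited unlabeled data and oracle tuning. Our results are as follows.

- **The floor cannot be tuned away.** If the bias is refitted in each round, the error stays bounded away from the Bayes error, uniformly over all schedules (Theorem 1). Annealing alone therefore cannot close the gap, although annealing with a frozen bias can (Proposition 4).
- **The floor obeys an exact power law.** Its exponent is $2\min(\kappa,1)$, where $\kappa$ is a ratio of two truncated moments of the mixture (Theorem 2). When $\kappa<1$, the floor is much larger than the quadratic cost of simply ignoring the imbalance.
- **Overconfidence at the start is optimal.** Plain logistic ST has exponent $2/(1+\Delta)$ at every batch size above the dimension (Theorem 3). One strong sharpening in the first round raises this to the optimal exponent. The reason is that an overconfident teacher in dimension $N$ constrains its student, in effect, only on the $N$ least confident points of the batch.

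Section 2 gives the setup. Section 3 describes one round, and Section 4 states and explains the main theorems. Section 5 treats bias-fixing, and Section 6 concludes. Proofs are in the appendices. None of them uses the replica method.

### 1.1 Related works

The closest work is Takahashi (2022), from which we take the model, the two heuristics and the idea of expanding in small updates. That paper attributes the floor to the growing ratio of bias to weight norm, and illustrates this by a formal continuum limit for the squared loss. Takanami, Takahashi and Sakata (2025) observe the same conflict in a replica analysis of self-distillation. To our knowledge, neither a lower bound over all schedules nor the order of the floor was known, even heuristically.

Oymak and Gulcu (2020) and Frei et al. (2022) give rigorous guarantees for iterated ST on balanced mixtures. Yang and Xu (2020) bound the error of one round of pseudo-labeling on an imbalanced one-dimensional mixture. Javanmard et al. (2025) optimize a message-passing form of retraining with noisy labels. Wu, Yang and Sun (2026) study iterated ST in regression, and Cui and Lu (2026) derive asymptotics for iterated risk minimization on reused data. These results do not address the best error attainable under imbalance.

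Our description of one round is a standard application of the convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2014). Chandrasekher, Pananjady and Thrampoulidis (2023) use that theorem for iterations with fresh samples. Mignacco et al. (2020) treat supervised learning on this mixture, and Hilbert-space formulations like ours appear in Montanari et al. (2019). The first identity in (6) below is familiar from El Karoui et al. (2013). The new ingredients are a sign invariant, an expansion that is uniform over all links, and the extremal problem that determines $\kappa$.

### 1.2 Notations

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable. $\mathbb E_\pm$ denotes expectation given $y=\pm1$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the noise level and the sample ratios. Unless stated otherwise, they do not depend on the schedule or on the small parameter $\eta$ used below. Subscripts, as in $C_\eta$, mark further dependence.

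## 2 Problem setup

After scaling the noise variance $\Delta$ to one, a data point is
$$x=y\mu+z,\qquad z\sim\mathcal N(0,I_N),\qquad |\mu|=a=\Delta^{-1/2}.$$
The label $y=\pm1$ is independent of $z$, and $\mathbb P(y=1)=\rho=(1-\delta)/2$ with $0\le\delta<1$. There are $\alpha_LN$ labeled points, and each round receives $\alpha N$ new unlabeled points. We fix $\alpha_L>0$ and $\alpha>1$.

A *link* is a $C^1$ function $\sigma$ whose derivative is positive, even, and nonincreasing on $[0,\infty)$. Its matching loss (Auer, Herbster and Warmuth, 1995) is
$$L_\sigma(g,h)=\int_g^h\big(\sigma(u)-\sigma(g)\big)\,du .$$
The identity link gives the squared loss. The sigmoid gives the cross-entropy with soft label $\sigma(g)$, up to a term free of $h$. The algorithm is as follows.

- *Step 0.* Obtain $(w^{(0)},B^{(0)})$ by minimizing $\frac1N\sum_i\log(1+e^{-y_i(w\cdot x_i+B)})+\frac{\lambda^{(0)}}2|w|^2$ on the labeled data.
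- *Round $t=1,\dots,T$.* On the new batch, compute the teacher logits $g_i=\gamma^{(t)}(w^{(t-1)}\cdot x_i+B^{(t-1)})$. Obtain the student $(w^{(t)},B^{(t)})$ by minimizing
$$\frac1N\sum_iL_{\sigma^{(t)}}(g_i,\,w\cdot x_i+B)+\frac{\lambda^{(t)}}2|w|^2.\tag{1}$$

A *protocol* is a choice of $T$, of links $\sigma^{(t)}$, and of positive numbers $\lambda^{(t)}$ and $\gamma^{(t)}$. It may depend on all parameters of the problem except $N$. This covers both losses of Takahashi (2022), with any annealing schedule and without pseudo-label selection. As in that paper, $N\to\infty$ with the protocol fixed.

### 2.1 Generalization error

We describe a classifier by its norm $Q=|w|$, its misalignment $\omega=\sin\angle(w,\mu)$, and its threshold $\tau=-B/|w|$. If $w\cdot\mu>0$, its error is
$$\mathcal E(\omega,\tau)=\rho\,\Phi(\tau-m)+(1-\rho)\,\Phi(-\tau-m),\qquad m=a\sqrt{1-\omega^2}.\tag{2}$$
This increases with $\omega$. The function $\mathcal E(0,\cdot)$ decreases up to $\tau_*=a^{-1}\operatorname{artanh}\delta$ and increases afterwards. So the Bayes error is $\mathcal E_*=\mathcal E(0,\tau_*)$, and a small excess error forces $(\omega,\tau)$ to be near $(0,\tau_*)$. As $\omega,\tau,\delta\to0$,
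$$\mathcal E-\mathcal E_*=(1+o(1))\,\frac{a\varphi(a)}2\big[\omega^2+(\tau-\tau_*)^2\big].\tag{3}$$

By Lemma 1 below, the state after round $t$ has a deterministic limit $(Q_t,\omega_t,\tau_t)$. Our object is the *error floor*
$$G(\delta)=\inf_{\text{protocols}}\mathcal E(\omega_T,\tau_T)-\mathcal E_* .$$

## 3 Sharp asymptotics of one round

### 3.1 Reduction to three dimensions

Let $e_1$ be the direction of the teacher, and choose a unit vector $e_2\perp e_1$ with $\mu=\mu_1e_1+\mu_2e_2$ and $\mu_2\ge0$. Represent the student by $w=(w_1,w_2,s)$, where $s$ is the norm of its component orthogonal to $e_1$ and $e_2$.

From now on $x=y\mu+z$ lies in $\mathbb R^3$, with $\mu=(\mu_1,\mu_2,0)$. Let $g$ be the teacher logit, and put $\ell=L_\sigma(g,\cdot)$ and $h=w\cdot x+B$. For Step 0, take $e_1=\mu/a$ and $\ell(h)=\log(1+e^{-yh})$, and replace $\alpha$ by $\alpha_L$.

**Lemma 1.** *Suppose the teacher's norm, bias and overlap with $\mu$ converge in probability to constants, with positive limiting norm. Then the student's $(w,B)$ converges in probability to the unique solution of*
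$$\min_{w,\,B,\,U\in L^2}\Big\{\alpha\,\mathbb E\,\ell(h+U)+\frac\lambda2|w|^2\ :\ \sqrt\alpha\,\|U\|\le s\Big\}.\tag{4}$$
*At the solution $s>0$. With $v=h+U$, there is $\chi>0$ such that, for $j=\lambda\chi$,*
$$U=-\chi\ell'(v),\qquad \mathbb EU=0,\qquad \alpha\mathbb EU^2=s^2,\qquad \alpha\mathbb E[Ux]=jw-se_3.\tag{5}$$
*If $B$ is frozen, the same holds without the equation $\mathbb EU=0$.*

See Appendix A for the proof.

Suppose the teacher, including the factor $\gamma$, has norm $Q$. Dividing all logits by $Q$ replaces $\sigma$ by the link $\sigma(Q\,\cdot)$ and $\lambda$ by $Q\lambda$. We use this normalization in every ST round, so that $g=x_1-\tau$. Primes will denote the student's state.

By (5), $U=F(g,h)$, where $F$ solves $F=\chi(\sigma(g)-\sigma(h+F))$. The function $F$ is odd and Lipschitz, and it lies between $0$ and $g-h$. Its derivatives satisfy $\partial_1F>0$ and $\partial_2F=-\Lambda(v)$, where
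$$\Lambda=\frac{\chi\sigma'}{1+\chi\sigma'} .$$
We call $\Lambda$ the *leverage*. It is even and unimodal, with values in $(0,1)$.

Put $p=\alpha\mathbb E[Uy]$. Gaussian integration by parts gives $\alpha\mathbb E[Ux]=p\mu+\alpha\mathbb E[\partial_1F]e_1-\alpha\mathbb E[\Lambda(v)]w$. Comparing with (5), first in the third coordinate, we obtain
$$\alpha\mathbb E\Lambda(v)=1-j,\qquad w=p\mu+\alpha\mathbb E[\partial_1F]\,e_1+se_3.\tag{6}$$
Since $U^2\le U(g-h)$, we also have
$$s^2\le\alpha\mathbb E[U(g-h)]=s^2+j(w_1-|w|^2).\tag{7}$$
Hence $0<|w|^2\le w_1\le1$. We call $\epsilon=1-w_1\ge0$ the *shrinkage* of the round.

### 3.2 Two facts that hold for every protocol

The first fact is that no round, however large, makes the bias favor the minority class.

**Lemma 2.** *In the limit, $w^{(t)}\cdot\mu>0$ and $\tau_t\ge0$ for all $t$. Moreover $\omega_0\ge(1+\alpha_La^2)^{-1/2}$, and $\tau_0>0$ if $\delta>0$. For fixed $\lambda^{(0)}$ and small $\delta$,*
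$$c\le Q_0\le C,\qquad \omega_0\le1-c,\qquad \tau_0\le C\delta,$$
*with constants that depend on $\lambda^{(0)}$.*

The second fact is that a round which produces a well-aligned student must be a small update. Note that $s/|w|\le\omega'$, because $e_3\perp\mu$. Write $\langle X\rangle=\alpha\mathbb E[\Lambda(g)X]$.

**Lemma 3.** *Fix $\tau_{\max}$, and allow constants to depend on it. There is $\eta_0>0$ such that every round with $s\le\eta_0|w|$ satisfies*
$$\epsilon+|p|+j+|\tau+B|\le Cs.\tag{8}$$
*If also $0\le\tau\le\tau_{\max}$, then $\langle1\rangle=1+O(s)$, $\Lambda\ge c$ on $[-c,c]$, and $\langle g\rangle,\langle y\rangle=O(\tau+\delta)$. Furthermore,*
$$\big[1+\mu_2^2(1-\langle y\rangle^2)\big]\,p=\epsilon\big(\langle gy\rangle-\langle g\rangle\langle y\rangle\big)+O(s^2),\tag{9}$$
$$\omega'^2=(1-2p\mu_1)\,\omega^2+s^2\big(1+O(s+\omega^2)\big),\tag{10}$$
$$\tau'=\tau-\epsilon\langle g\rangle+p\mu_2^2\langle y\rangle+O\big((\tau+\delta)s^2\big).\tag{11}$$

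The proofs are in Appendices B and C. No constant in Lemma 3 depends on the link, the temperature or the ridge penalty. This is what allows us to take an infimum over protocols.

## 4 Analysis of the error floor

### 4.1 Main results

**Theorem 1.** *$G(\delta)>0$ for every $\delta\in(0,1)$.*

To state the size of the floor, let $f(x)=\frac12[\varphi(x-a)+\varphi(x+a)]$. Define $r$ and $\kappa$ by
$$\int_{-r}^rf(x)\,dx=\frac1\alpha,\qquad \kappa=\frac{\int_{-r}^rax\tanh(ax)f(x)\,dx}{\int_{-r}^rx^2f(x)\,dx}.\tag{12}$$

**Theorem 2.** *As $\delta\to0$,*
$$G(\delta)=\begin{cases}\delta^{\,2\kappa+o(1)},&\kappa\le1,\\[4pt](1+o(1))\,\dfrac{\varphi(a)}{2a(\kappa-1)^2}\,\delta^2,&\kappa>1.\end{cases}$$
*These asymptotics are attained with the sigmoid link, any fixed $\lambda^{(0)}$, one small value of $\lambda^{(t)}$ for all $t\ge1$, and*
$$\gamma^{(1)}=\delta^{-C},\qquad\gamma^{(t)}=1\quad(t\ge2).$$

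Let $G_{\rm plain}$ be the infimum over protocols that use the sigmoid link, $\gamma^{(t)}=1$ for all $t$, and a given fixed $\lambda^{(0)}$.

**Theorem 3.** *As $\delta\to0$, $G_{\rm plain}(\delta)=\delta^{\,2\kappa_0+o(1)}$, where $\kappa_0=1/(1+\Delta)$.*

The lower bounds are proved in Appendix E and the upper bounds in Appendix F.

The number $\kappa$ is a weighted average over $[0,r]$ of the decreasing function $a\tanh(ax)/x$. It therefore increases strictly with $\alpha$, from $\kappa_0$ as $\alpha\downarrow1$ to $1/\Delta$ as $\alpha\to\infty$. There are two cases.

- If $\Delta\ge1$, so that $f$ is unimodal, the exponent is below 2 at every batch size.
- If $\Delta<1$, there is a unique $\alpha_c$ with $\kappa=1$, and the floor is quadratic for $\alpha>\alpha_c$.

Since $f'=(a\tanh(ax)-x)f$, integration by parts shows that $\kappa>1$ exactly when $2rf(r)>1/\alpha$. That is, the density at the edge of the window $[-r,r]$ must exceed its average over the window.

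For the value $\Delta=0.75^2$ used by Takahashi (2022), $\alpha_c\approx1.56$, and $\alpha=2$ gives $\kappa\approx1.16$. There a single sharpening improves the floor from $\delta^{1.28+o(1)}$ to order $\delta^2$.

### 4.2 Where the exponent comes from

Measure the threshold by $\zeta=a\tau/\delta$, so that the Bayes threshold has $\zeta\approx1$. Define
$$A=\alpha\int\Lambda(x)\,ax\tanh(ax)f(x)\,dx,\qquad S=\alpha\int\Lambda(x)\,x^2f(x)\,dx .$$

**Lemma 4.** *Suppose $\delta>0$ and that $\omega,\tau,\delta$ and $s/|w|$ are $O(\eta)$, with $\eta$ small. Then $c\le A,S\le C$. With $\nu=A\epsilon$,*
$$\omega'^2=\big(1-2(1+O(\eta))\nu\big)\omega^2+(1+O(\eta))s^2,\tag{13}$$
$$\zeta'=\zeta+\nu\big[1+(S/A-1)\zeta\big]+(1+\zeta)\,O(\eta\nu+s^2).\tag{14}$$
*For every link, $S/A\ge1/\kappa-O(\eta)$. For the sigmoid link and a teacher of norm $Q$,*
$$S/A=1/\kappa+O(\eta)\ \text{ if }Q\ge1/\eta,\qquad S/A=1/\kappa_0+O(\eta)\ \text{ if }Q\le\eta .$$

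See Appendix D for the proof.

The lemma gives the following picture. Suppose $A/S=k<1$ throughout, and let $n=\sum\nu$. The misalignment decays like $e^{-n}$, while the threshold grows like $\delta e^{(1/k-1)n}$. The two meet at size $\delta^k$, which by (3) costs $\delta^{2k}$. If instead $k>1$, the threshold settles at $k/(k-1)$ times its Bayes value.

To leading order, the protocol affects $k$ only through $\Lambda$. Each point has leverage at most one, and by (6) the total leverage of a batch is about $N$. The best allocation gives full leverage to the $N$ points nearest the decision boundary. A very overconfident logistic teacher does exactly this. In plain ST the norm decays and the leverage becomes flat, which gives $k=\kappa_0$.

## 5 Implications for the heuristics

Theorem 1 covers every annealing schedule. Under the same oracle tuning, freezing the bias changes the answer.

**Proposition 4.** *Let $\delta\in(0,1)$, use the squared loss, and freeze $B^{(t)}=B^{(0)}$. Constant values of $\gamma$ and $\lambda$ can be chosen so that the error as $T\to\infty$ is arbitrarily close to $\mathcal E_*$.*

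See Appendix G for the proof. The floor is therefore caused by refitting the bias.

For comparison, the rule $\operatorname{sign}(\mu\cdot x)$ ignores the imbalance and has excess error $(1+o(1))\varphi(a)\delta^2/(2a)$. By Theorem 2, for small $\delta$ every protocol that refits the bias does worse than this rule when $\kappa<2$. This includes every batch ratio $\alpha>1$ when $\Delta\ge1/2$.

## 6 Summary and conclusion

Soft-label ST cannot improve its direction without also moving its threshold. The best exchange rate between the two is $\kappa$, and it determines the error floor under slight imbalance. The optimal protocol found here starts with nearly hard labels and lets them soften, which reverses the usual direction of annealing.

Three limitations remain. We let $N\to\infty$ before $T$ grows. We do not bound the number of rounds needed to approach the floor. We also do not cover pseudo-label selection, because Lemma 2 uses the monotonicity of $F$ in the teacher logit.

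## Appendix A. Proof of Lemma 1

*The limiting problem.* The loss is nonnegative and strictly convex, with bounded second derivative. On a sublevel set of (4), $w$ is bounded, and hence so is $\|U\|$. Then $B$ is bounded too, since otherwise Fatou's lemma would make the loss diverge. Weak compactness gives a minimizer.

The constraint is strictly feasible, so there is a multiplier $\pi\ge0$ with
$$\mathbb E\ell'(v)=0,\qquad\alpha\mathbb E[\ell'(v)x]+\lambda w=\pi e_3,\qquad-\sqrt\alpha\,\ell'(v)\in\pi\,\partial\|U\|.$$
If $\pi=0$, then $\ell'(v)=0$, $w=0$ and $U=0$. This gives $\ell'(B)=0$ almost surely, which is false. If $s=0$, then $U=0$ and $v$ is independent of $x_3$, which forces $\pi=0$. So $\pi,s>0$, the constraint is tight, and (5) holds with $\chi=s/\pi$. Strict convexity determines $w$ and $v$, and $\mathbb EU=0$ then determines $B$.

*Its empirical version.* Let $J(w,B)$ be the minimum of (4) over $U$ alone. Let $J_N$ be its analogue on $\alpha N$ sampled points, with the constraint $|U|\le s|\xi'|$, where $\xi'\sim\mathcal N(0,I_{N-2})$.

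The optimal $U$ for $J(w,B)$ satisfies $\mathbb E[\ell'(v)U]=-s\|\ell'(v)\|/\sqrt\alpha$. Evaluate this $U$ on the sample. Shrinking it by a factor $1-o(1)$ makes it feasible, so $J_N\le J+o_P(1)$. The tangent inequality for $\ell$ at $v$ and the Cauchy–Schwarz inequality give $J_N\ge J-o_P(1)$. On bounded sets $J_N$ has Lipschitz constant $O_P(1)$, also in the teacher's parameters. Hence the convergence is locally uniform.

*Comparison.* We use the following theorem of Thrampoulidis, Oymak and Hassibi (2014, Theorem II.1 and Eq. (21)). Let $Z,\xi,\xi'$ have independent standard normal entries, let $d$ and $b$ range over compact sets, and let $\psi$ be continuous. Put
$$V_1=\min_d\max_b\{b^\top Zd+\psi(d,b)\},\qquad V_2=\min_d\max_b\{|d|\,\xi\cdot b+|b|\,\xi'\cdot d+\psi(d,b)\}.$$
Then $\mathbb P(V_1<t)\le2\mathbb P(V_2\le t)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(V_1>t)\le2\mathbb P(V_2\ge t)$.

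Condition on the teacher, the labels and the first two input coordinates $\bar X$. The other coordinates form a standard Gaussian matrix $Z$. Write the weight vector as $(\bar w,d)$. With probability tending to one, the data matrix has operator norm $O(\sqrt N)$. Comparison with the zero classifier then confines $(\bar w,|d|,B)$ to a fixed box, as above.

Restrict these four numbers to any compact box $\mathcal B$. Let $|v|\le C_1\sqrt N$ and $|b|\le C_2\sqrt N$, and set
$$\psi(d,b)=\min_{\bar w,B,v}\Big\{\sum_i\ell_i(v_i)+b\cdot(\bar X\bar w+B\mathbf 1-v)+\frac{N\lambda}2(|\bar w|^2+|d|^2)\Big\}.$$
By the minimax theorem, the maximum over $b$ in $V_1$ can be taken first, and it becomes a penalty. With probability tending to one this penalty is exact, once $C_1$ and then $C_2$ are large. So $V_1/N$ is the minimum of the training objective over $\mathcal B$.

In $V_2$, the best direction for $d$ is $-\xi'$. The objective is then concave in $b$, and the same argument gives $V_2/N=\min_{\mathcal B}J_N$.

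Apply the upper comparison to the whole box. Apply the lower comparison to finitely many boxes that cover the complement of a neighborhood of the minimizer of $J$ and avoid that minimizer. Convergence follows. Freezing $B$ only removes one variable. ∎

## Appendix B. Proof of Lemma 2

*Step 0.* Here $0<yU<\chi$, and $U$ is a strictly decreasing function of $h$ for each $y$. The argument for (6) gives $j<1$ and $w=p\mu+se_3$, with $0<p\le\sqrt{\alpha_L}\,s$. This proves $w\cdot\mu>0$ and the lower bound on $\omega_0$.

Hold $w$ and $\chi$ fixed, and regard $\mathbb EU$ as a decreasing function of $B$. By symmetry, its value at $B=0$ is $-\delta\,\mathbb E_+U$, where $0<\mathbb E_+U<\chi$. Its root is therefore nonpositive, and negative if $\delta>0$.

Now fix $\lambda^{(0)}$. By uniqueness, the solution of (4) is continuous at $\delta=0$. This gives the bounds on $Q_0$ and $\omega_0$. It also gives $c\le s/\sqrt{\alpha_L}\le\chi\le1/\lambda^{(0)}$. So the slope of $\mathbb EU$ in $B$ is at most $-c$ on bounded sets, and $|B|\le C\delta$.

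*Induction.* Assume $\mu_1>0$ and $\tau\ge0$. Since $\mathbb EU=0$,
$$p=2\alpha\rho\,\mathbb E_+U=2\alpha\rho(1-\rho)(\mathbb E_+U-\mathbb E_-U).$$

Suppose $w\cdot\mu\le0$. Changing $y$ from $-1$ to $1$ at fixed $z$ raises $g$ and does not raise $h$, so $p\ge0$. Then (6) gives $w\cdot\mu=pa^2+\alpha\mu_1\mathbb E\partial_1F>0$, a contradiction.

Suppose next that $B>0$. Then $U<U_0:=F(x_1,w\cdot x)$. As $U_0$ is odd in $x$, we get $0<\mathbb EU_0=-\delta\,\mathbb E_+U_0$. Thus $\mathbb E_+U<\mathbb E_+U_0<0$, and $p<0$.

Given $y=1$, (6) shows that $w\cdot x=w_1x_1+p\mu_2^2+\Xi$, where $\Xi$ is a centered Gaussian independent of $x_1$. Since $p<0$,
$$\mathbb E_+U_0\ge\mathbb E_+\bar F(x_1),\qquad\bar F(t)=\mathbb EF(t,w_1t+\Xi).$$
For $t,u\ge0$, the numbers $U_1=F(t,t-u)$ and $U_2=-F(t,t+u)$ lie in $[0,u]$ and solve
$$U_1=\chi\int_0^{u-U_1}\sigma'(t-q)\,dq,\qquad U_2=\chi\int_0^{u-U_2}\sigma'(t+q)\,dq .$$
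Because $\sigma'(t-q)\ge\sigma'(t+q)$, we have $U_1\ge U_2$. Together with $w_1\le1$, this gives $\bar F(t)\ge\mathbb EF(t,t+\Xi)\ge0$ for $t\ge0$.

The function $\bar F$ is odd, and given $y=1$ the variable $x_1$ is Gaussian with positive mean. So $\mathbb E_+\bar F(x_1)\ge0$, which contradicts $\mathbb E_+U_0<0$. ∎

## Appendix C. Proof of Lemma 3

*The bound (8).* By (5) and (6), $|p|\le\sqrt\alpha\,s$, $w_2=p\mu_2$ and $jw_1=\alpha\mathbb E[Ux_1]\le Cs$. For small $\eta_0$ it follows that $w_1\ge|w|/2$ and $\mathbb E\Lambda(v)\ge2/(3\alpha)$. The set $I=\{\Lambda\ge1/(3\alpha)\}$ is an interval, and $\mathbb P(v\in I)\ge1/(3\alpha)$.

We discard two events of probability at most $1/(12\alpha)$ each.

- Outside the first, $|U|+|v-w_1x_1-B|\le C_1s$, by Chebyshev's inequality.
- Outside the second, $w_1x_1+B$ is at least $2c_1w_1$ away from the endpoints of $I$, because $x_1$ has density at most one.

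Since $s\le2\eta_0w_1$, with probability at least $1/(6\alpha)$ we have $[v-c_1w_1,v+c_1w_1]\subset I$ and
$$C_1s\ge|U|=\Big|\int_v^g\chi\sigma'\Big|\ge\frac1{3\alpha}\min\big(|g-v|,\,c_1w_1\big).$$
For small $\eta_0$ the minimum must be $|g-v|$. Hence $|\epsilon x_1-\tau-B|\le Cs$ with probability at least $1/(6\alpha)$. The density bound gives $\epsilon\le Cs$, and Chebyshev's inequality for $x_1$ then gives $|\tau+B|\le Cs$. Finally $w_1\ge1/2$, so $j\le Cs$.

*The remainder.* Put $\beta=B+w_1\tau$, which is $O(s)$ by (8). Then
$$u:=g-h=\epsilon g-\beta-p\mu_2^2y-\sqrt{w_2^2+s^2}\;\xi,$$
where $\xi$ is standard normal and independent of $(g,y)$. Define $R(g,u)=F(g,g-u)-\Lambda(g)u$. This function is odd and vanishes at $u=0$. Also $\partial_uR=\Lambda(v)-\Lambda(g)$, with $v$ between $g$ and $g-u$.

Choose $C_2$ so that $C_2s(1+|g|+|\xi|)$ dominates $|u|$ and $|u+\beta|$. Let $\Omega$ be the total variation of $\Lambda$ on the interval of this radius centered at $g$. The total variation of $\Lambda$ on $\mathbb R$ is at most 2, so its variation on $[g-q,g+q]$ integrates in $g$ to at most $4q$. Summing over the shells $n-1\le|g|+|\xi|<n$ gives
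$$\iint(1+|g|+|\xi|)\,\Omega\;e^{-(g^2+\xi^2)/4}\,dg\,d\xi\le Cs.\tag{15}$$
The density of $(y,g,\xi)$ is at most $Ce^{-(g^2+\xi^2)/4}$. Therefore
$$\mathbb E|\Lambda(v)-\Lambda(g)|\le Cs,\qquad\mathbb E|R(g,u)|\le Cs^2,\qquad\mathbb E|R(g,u)-R(g,u+\beta)|\le C|\beta|s .$$
With (6), the first bound gives $\langle1\rangle=1+O(s)$. Since $\mathbb E\Lambda(g)\le2c+\Lambda(c)$, it also gives $\Lambda\ge c$ on $[-c,c]$ for small $c$.

Now keep the functions fixed and set $\tau=\delta=0$ in the density of $(y,g,\xi)$. This changes the density by at most $C(\tau+\delta)e^{-(g^2+\xi^2)/4}$, and the new density is even. The functions $\Lambda(g)g$, $\Lambda(g)y$ and $R(g,u+\beta)$ are odd in $(y,g,\xi)$. Using (15) for the last one, we get
$$\langle g\rangle,\ \langle y\rangle=O(\tau+\delta),\qquad\mathbb ER(g,u+\beta)=O\big((\tau+\delta)s^2\big).$$

*The expansions.* The equation $\mathbb EU=0$ now reads
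$$\beta=\epsilon\langle g\rangle-p\mu_2^2\langle y\rangle+O\big((\tau+\delta)s^2+|\beta|s\big).$$
Thus $\beta=O((\tau+\delta)s)$, and the error term is $O((\tau+\delta)s^2)$. Since $\tau'=(w_1\tau-\beta)/|w|$ and $|w|=w_1+O(s^2)$, this proves (11).

Substituting $\beta$ into $p=\langle uy\rangle+O(s^2)$ proves (9). Projecting $w=(w_1,p\mu_2,s)$ orthogonally to $\mu$ gives $|w|^2\omega'^2=(w_1-p\mu_1)^2\omega^2+s^2$, which proves (10). ∎

## Appendix D. Proof of Lemma 4

*The recursions.* The bounds on $A$ and $S$ follow from $c\mathbf 1_{[-c,c]}\le\Lambda\le1$. When $\mu_1=a$, the density of $x_1$ is $f(x)(1-\delta\tanh ax)$. To first order in $(\tau,\delta)$, the density of $g$ is then
$$f(g)\big[1-\tau(g-a\tanh ag)-\delta\tanh ag\big].$$
In general $\mu_1=a+O(\eta^2)$. So, uniformly in $0\le\Lambda\le1$,
$$-\langle g\rangle=(S-A)\tau+A\delta/a+O(\eta(\tau+\delta)),\qquad\mu_1\langle gy\rangle=A+O(\eta).$$
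Inserting these in (9)–(11) gives (13) and (14). Likewise, $\langle1\rangle=1+O(s)$ gives $\int\Lambda f=1/\alpha+O(\eta)$.

*The extremal inequality.* We use a Neyman–Pearson argument. Let
$$H(x)=ax\tanh(ax)-\kappa x^2=x^2\big(a\tanh(ax)/x-\kappa\big).$$
By (12), $\int_{-r}^rHf=0$. So the decreasing factor in parentheses vanishes at some $x_0\in(0,r)$. The even function $H$ is nonnegative on $[0,x_0]$, and negative and decreasing beyond $x_0$. Hence $H\ge H(r)$ exactly on $[-r,r]$, and
$$(\Lambda-\mathbf 1_{[-r,r]})\,(H-H(r))\le0 .$$
Integrating against $\alpha f$ gives $A-\kappa S\le O(\eta)$.

*The sigmoid.* In normalized units, $\Lambda/(1-\Lambda)=\chi Q\,\sigma'(Qg)$, where $\frac14e^{-|t|}\le\sigma'(t)\le e^{-|t|}$. The log-odds of $\Lambda$ are therefore $Q(r'-|g|)+O(1)$ for some $r'$. So $\Lambda$ is within $C/Q$ of $\mathbf 1_{\{|g|\le r'\}}$ in $L^1(\mathbb R)$. If $Q\ge1/\eta$, the value of $\int\Lambda f$ forces $r'=r+O(\eta)$, and $S/A=1/\kappa+O(\eta)$.

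The log-odds are also $Q$-Lipschitz. If $Q\le\eta$, it follows that $\Lambda=1/\alpha+O(\eta(1+|g|))$. Then $S=1+a^2+O(\eta)$ and $A=a^2+O(\eta)$. ∎

## Appendix E. Lower bounds

### E.1 The last entry into a box

Take $\eta$ small, and below the bound on $\omega_0$ in Lemma 2. Suppose a run ends in the box $\{\omega\le\eta,\ \tau\le\bar\tau\}$, and let $t_0$ be the last time it is outside. Every later round has $s/|w|\le\eta$. By (8), $\omega_{t_0}\le C\eta$ and $\tau_{t_0}\le\bar\tau+C\eta$. By Lemma 2, all thresholds are nonnegative. So Lemma 3 applies to every round after $t_0$.

In each case below we find $D>0$, a function $Y$ of the threshold, and numbers $0\le\nu_t\le C\eta$ such that these rounds satisfy
$$\omega_t^2\ge(1-2\nu_t)\,\omega_{t-1}^2+s_t^2/2,\qquad Y_t-Y_{t-1}\ge D\nu_t-Cs_t^2.\tag{16}$$
Summing the first inequality gives $\sum s_t^2\le C\eta^2(1+\sum\nu_t)$. Dropping $s_t^2$ and multiplying gives $\log(\omega_{t_0}/\omega_T)\le(1+C\eta)\sum\nu_t$. The second inequality then yields
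$$Y_T\ge Y_{t_0}-C\eta^2+(D-C\eta)\log^+(\omega_{t_0}/\omega_T).\tag{17}$$

### E.2 Proof of Theorem 1

Fix $\delta$, and let constants depend on it. Put $\bar\tau=(1+\Delta)\tau_*$. At $\omega=0$, the density of $x_1$ is $q(x)\propto e^{-x^2/2}\cosh a(x-\tau_*)$. With $d=\tau-\tau_*$,
$$\log\frac{q(\tau+g)}{q(\tau-g)}=-2\tau g+\log\frac{\cosh a(d+g)}{\cosh a(d-g)} .$$
Let $g>0$. The last term is negative if $d<0$. If $d\ge0$, it is at most $2a^2dg$, because $(\log\cosh)''\le1$. So the whole expression is negative for $0\le\tau\le\bar\tau$. Since $\Lambda\ge c$ on $[-c,c]$, compactness gives
$$-\langle g\rangle=\alpha\int_0^\infty\Lambda(g)\,g\,[q(\tau-g)-q(\tau+g)]\,dg\ge c .$$
The quantity $\langle g\rangle$ is Lipschitz in $(\mu_1,\tau)$, uniformly in $\Lambda$. The bound therefore persists for $\omega\le C\eta$ and $\tau\le\bar\tau+C\eta$.

By (9), $p=O(\epsilon+s^2)$. So (10) and (11) give (16) with $Y=\tau$, $\nu_t=C\epsilon_t$, and some $D>0$ independent of $\eta$.

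If $\tau_{t_0}>\bar\tau$, then (17) gives $\tau_T\ge\bar\tau-C\eta^2$. Otherwise $\omega_{t_0}>\eta$, and (17) with $\tau_T\le\bar\tau$ gives $\omega_T\ge c_\eta$. Runs that end outside the box satisfy one of these bounds trivially. For a small fixed $\eta$, every run thus ends a fixed distance from $(0,\tau_*)$. ∎

### E.3 The lower bound in Theorem 2

Let $\delta$ be small in terms of $\eta$. Lemma 4 gives the first part of (16) with $\nu_t=(1+C\eta)A_t\epsilon_t$.

*Case $\kappa<1$.* Take $\bar\tau=\eta$, $b=\kappa/(1-\kappa)$ and $Y=\log(\zeta+b)$. Note that $1+(1/\kappa-1)\zeta=(1/\kappa-1)(\zeta+b)$. By (14), the relative change of $\zeta+b$ in one round is $O(s)$, and it is at least $(1/\kappa-1-C\eta)\nu_t-Cs^2$. So (16) holds with $D=1/\kappa-1-C\eta$.

If $\tau_{t_0}>\eta$, then (17) gives $\tau_T\ge c_\eta$. Otherwise it gives
$$\tau_T+b\delta/a\ge c_\eta\,\delta\,\omega_T^{-(1/\kappa-1-C\eta)} .$$
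In either case $\max(\omega_T,\tau_T)\ge c_\eta\delta^{\kappa+C\eta}$, and the same holds for runs that end outside the box. Since $\tau_*=O(\delta)$, (3) gives $G\ge c_\eta\delta^{2\kappa+C\eta}$. Now let $\eta\to0$.

*Case $\kappa\ge1$.* Fix $1<\bar\zeta<\kappa/(\kappa-1)$, where the upper limit is infinite if $\kappa=1$. Let constants depend on $\bar\zeta$. Take $\bar\tau=\bar\zeta\delta/a$ and $Y=\zeta$.

By (14), $\zeta_{t_0}\le\bar\zeta+C\eta$. So (16) holds with $D=1-(1-1/\kappa)\bar\zeta-C\eta$, which is positive. As in E.2, every run ends with $\zeta_T\ge\bar\zeta-C\eta^2$ or with $\omega_T\ge c_\eta$. Letting $\delta\to0$ and then $\eta\to0$ in (3), we get
$$\liminf_{\delta\to0}\frac{G(\delta)}{\delta^2}\ge\frac{\varphi(a)}{2a}(\bar\zeta-1)^2 .$$
Finally let $\bar\zeta$ increase to $\kappa/(\kappa-1)$. ∎

### E.4 The lower bound in Theorem 3

In a plain protocol, (7) gives $Q_t\le Q_{t-1}e^{-\epsilon_t/2}$. The rounds that start with $Q>\eta$ therefore have total shrinkage at most $C\log(1/\eta)$. All other rounds after $t_0$ have $S/A=1/\kappa_0+O(\eta)$.

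Repeat the first case of E.3 with $\kappa_0$ in place of $\kappa$. The exceptional rounds satisfy $Y_t-Y_{t-1}\ge-C\nu_t-Cs_t^2$, so they subtract at most $C_\eta$ from the right side of (17). This changes only the constants $c_\eta$. ∎

## Appendix F. Upper bounds

### F.1 Small ridge penalties

Use the sigmoid link. Let $\mathcal K$ be a compact set of teacher states with $Q>0$ and $0\le\tau\le1$. We claim that, uniformly on $\mathcal K$ as $\lambda\to0$,
$$w\to e_1,\qquad s\le C_{\mathcal K}\,\epsilon,\qquad\lambda\le C_{\mathcal K}\,\epsilon.\tag{18}$$

Comparison with the teacher in (4) shows that $\mathbb E\ell(v)\to0$. Hence $v-g\to0$ in probability. Since $w$ and $\|U\|$ are bounded, so is $B$. Pass to a subsequence along which the teacher state and $(w,B)$ converge. In the limit, Fatou's lemma gives $\|g-h\|\le s/\sqrt\alpha$, while the third coordinate gives $\|g-h\|\ge s$. As $\alpha>1$, the limit has $h=g$. So $w\to e_1$, and Lemma 3 applies.

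Because $\mathbb E\Lambda(g)\to1/\alpha\in(0,1)$, the number $\chi$ stays in a compact subset of $(0,\infty)$. Hence $\Lambda(0)$ stays away from 1. Using $|U|\le\Lambda(0)|g-h|$ in (7) gives $s^2\le\Lambda(0)(s^2+j\epsilon)$. With $j\le Cs$, this proves $s\le C_{\mathcal K}\epsilon$. The last claim follows from $Q\lambda\chi=j\le Cs$.

### F.2 The upper bounds in Theorems 2 and 3

Fix $\lambda^{(0)}$, then a small $\eta$, then a small $\delta$. Set $\gamma^{(1)}=K$ and $\gamma^{(t)}=1$ afterwards.

- For Theorem 2, take $K=\delta^{-C_0-1}$ and $k=\kappa$, with $C_0$ chosen below.
- For Theorem 3, take $K=1$ and $k=\kappa_0$.

Let $\mathcal K=\{KQ_0\delta^{C_0}\le Q\le KQ_0,\ 0\le\tau\le\eta\}$. By (18), we can choose a constant $\lambda$ such that $s/|w|\le\eta$ and $s^2\le\eta\delta^4\epsilon$ on $\mathcal K$. If $k\le1$, stop when first $\omega\le\delta^k$. If $k>1$, stop when first $\omega\le\delta^2$. We bound the run while it stays in $\mathcal K$, and the bounds will show that it never leaves.

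*Norm and direction.* Initially $\mu_1\ge c$, by Lemma 2. While this holds, $\langle gy\rangle\ge c$, because $\Lambda\ge c$ near zero and $\tau+\delta=O(\eta)$. Then (9) and (10) give $\omega'\le e^{-c\epsilon}\omega$, so $\mu_1\ge c$ persists.

The total shrinkage before stopping is thus at most $C\log(1/\delta)$, with $C$ independent of $K$ and $\mathcal K$. Since $Q'\ge(1-\epsilon)Q$, a large enough $C_0$ keeps $Q$ in its range. By the last claim of (18), the number of rounds is finite.

*Early rounds.* By (11), $\tau'+\delta\le(1+C\epsilon)(\tau+\delta)$. The rounds with $\omega>\eta$ have total shrinkage at most $C\log(1/\eta)$. When $K=1$, so do the rounds with $Q>\eta$. Hence $\zeta\le C_\eta$ throughout these rounds.

*Later rounds.* For Theorem 2 we always have $Q\ge Q_0/\delta\ge1/\eta$. So in both settings the remaining rounds obey Lemma 4 with $S/A=1/k+O(\eta)$. In particular, $\log\omega$ falls by $(1+O(\eta))\nu$ in each round.

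Suppose $k\le1$. Then $\sum\nu\le(1+C\eta)k\log(1/\delta)+C$. By (14), each round multiplies $\zeta+1/\eta$ by at most $1+(1/k-1+C\eta)\nu$. Therefore $\tau\le C_\eta\delta^{k-C\eta}<\eta$ throughout. By (3), the final excess error is at most $C_\eta\delta^{2k-C\eta}$.

Suppose $k>1$, and put $\zeta_\infty=k/(k-1)$. By (14),
$$|\zeta'-\zeta_\infty|\le(1-c\nu)|\zeta-\zeta_\infty|+C\eta\nu .$$
So $\tau\le C_\eta\delta<\eta$ throughout. Since $\sum\nu\to\infty$ as $\delta\to0$, we get $\zeta_T=\zeta_\infty+O(\eta)$. As $\omega_T\le\delta^2$, (3) gives the excess error
$$\frac{\varphi(a)}{2a}\big[(k-1)^{-2}+O(\eta)\big]\delta^2 .$$
Letting $\eta\to0$ completes both proofs. ∎

## Appendix G. Proof of Proposition 4

We do not normalize the teacher here. For the identity link, $\Lambda=\chi/(1+\chi)=(1-j)/\alpha$ is constant. So $\lambda=j(\alpha-1+j)/(1-j)$, and we may prescribe any $j\in(0,1)$. By Lemma 2, $B=B^{(0)}<0$.

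Let $b$ and $n$ be the component of the weight vector along $\mu/a$ and the norm of the rest. Insert $U=\Lambda(g-h)$, $\mathbb Ex=-\delta\mu$ and $\mathbb Exx^\top=I+\mu\mu^\top$ in (5). This gives
$$b'=\frac{(1-j)\big[(1+a^2)\gamma b+(\gamma-1)|B|a\delta\big]}{1+(1-j)a^2},\qquad n'^2=(1-j)^2\gamma^2n^2+s^2 .$$
Choose $\gamma=1+\theta$ and $j=\theta(1+a^2+a\delta\tau_*)$, with $\theta$ small. The first recursion is affine, and it reads
$$b'=b+\frac{\theta a\delta}{1+a^2}\big(|B|-\tau_*b\big)+O\big(\theta^2(1+|b|)\big).$$
Hence $b$ converges to $|B|/\tau_*+O(\theta)$, with constants that may depend on $\delta$ and $B$.

Next, $\alpha s^2\le\mathbb E(g-h)^2\le s^2+C\theta^2(1+b^2+n^2)$. Since $\alpha>1$ and $(1-j)\gamma\le1-a^2\theta$, we obtain $\limsup n^2=O(\theta)$. Thus $(\omega_T,\tau_T)\to(0,\tau_*)$ as $T\to\infty$ and then $\theta\to0$. ∎

## References

P. Auer, M. Herbster and M. K. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

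K. A. Chandrasekher, A. Pananjady and C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization with random data. *Annals of Statistics* 51, 2023.

H. Cui and Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS* 110, 2013.

S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.

A. Javanmard, R. Das, A. Epasto and V. Mirrokni. Self-boost via optimal retraining: an analysis via approximate message passing. arXiv:2505.15195, 2025.

F. Mignacco, F. Krzakala, Y. M. Lu, P. Urbani and L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. *ICML*, 2020.

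A. Montanari, F. Ruan, Y. Sohn and J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.

S. Oymak and T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.

T. Takahashi. The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739, 2022.

K. Takanami, T. Takahashi and A. Sakata. The effect of optimal self-distillation in noisy Gaussian mixture model. arXiv:2501.16226, 2025.

C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014. See also Regularized linear regression: a precise analysis of the estimation error, *COLT*, 2015.

M. Wu, A. Y. Yang and Q. Sun. Why self-training helps and hurts: denoising vs. signal forgetting. arXiv:2602.14029, 2026.

Y. Yang and Z. Xu. Rethinking the value of labels for improving class-imbalanced learning. arXiv:2006.07529, 2020.
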